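# Minimax Prediction at a Site With a Gaussian Functional Covariate When the Covariate Law Drifts in Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

We predict a real response at one site from curves and responses observed at $\hat n$ fixed other sites. The regression function is bounded, Lipschitz and common to all sites, and the errors are independent and Gaussian. The target curve is Gaussian with eigenvalues of order $j^{-a}$, $a>1$. The other curves may have different laws, and all these laws are taken as known.

For independent curves with arbitrary laws, we give a necessary and sufficient condition for a prescribed rate in probability. For α-mixing curves with summable coefficients, whose laws differ by an amplitude factor in $[1/2,2]$, we find the order of the minimax excess mean square error for every design.

On a complete grid with Hölder amplitude drift, this order is $(\log\hat n)^{-1-a}$. For independent curves it is attained without knowing the laws, given bounds on the eigenvalues. In that setting the two-kernel predictor of Ndiaye, Dabo-Niang & Ngom (2022), with any non-random bandwidths, has worst-case error at least of order $(\log\hat n)^{1-a}$.

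***Key words:*** Functional data; Fixed design; Locally identically distributed data; Minimax lower bound; Optimal transport.

## 1. Introduction

Curves recorded at spatial locations arise in ecology, oceanography and environmental monitoring. Their distribution usually changes from place to place, even when their link with a response does not. To predict at one site, one must then decide which other sites are informative.

Kernel regression on curves is developed in Ferraty & Vieu (2006). Ternynck (2014) and Dabo-Niang et al. (2016) use a second kernel, on the distance between sites. Ndiaye et al. (2022) apply it to curves that are only locally identically distributed, a notion from Klemelä (2008). At a fixed curve $x$ they obtain the error bound $b+(\hat n\rho^N\varphi_x(b))^{-1/2}$, where $\varphi_x$ is the small ball probability. The size of the drift does not appear in this bound. For Gaussian curves with eigenvalues $j^{-a}$, its square is at best of order $(\log\hat n)^{1-a}$.

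Small ball probabilities also govern the pointwise lower bounds of Mas (2012) and the spatial nearest neighbour results of Bouka (2026). Meister (2016) obtains optimal rates from the entropy of the support. Kpotufe & Martinet (2021) and Pathak et al. (2022) treat a change of covariate law through the masses of balls, with lower bounds over classes of laws. For a single Gaussian law, Adcock et al. (2024) approximate Lipschitz maps by Hermite polynomials, Lanthaler (2024) bounds their entropy from below, and Adcock et al. (2025) bound the minimax risk. To our knowledge, the published upper and lower bounds do not match for polynomially decreasing eigenvalues, even without drift.

In this work the target curve is Gaussian with such eigenvalues, the regression function is bounded and Lipschitz, and the errors are independent. The error is measured at the random target curve, as prediction requires. We obtain three groups of results.

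- For independent curves with arbitrary known laws, Theorem 2 identifies exactly which rates are attainable in probability.
- For a mixing field with bounded amplitude drift, Theorem 3 gives the order of the minimax risk for each design. Theorem 4 gives the exact constant for independent curves in a regime where the drift dominates.
- For independent curves with Hölder amplitude drift on a complete grid, the two-kernel predictor loses a factor of at least order $\log^2\hat n$ (Theorem 5 and Proposition 1). The rate $(\log\hat n)^{1-a}$ cannot be improved by more than this factor (Theorem 1).

Several tools are borrowed. A transport distance relaxed by a density bound was used in domain adaptation by Wu et al. (2019). The entropy cost of reweighting follows the principle in Chatterjee & Diaconis (2018). Our random partition uses the exponential shifts of Miller et al. (2013). That close matches to a random signal have a distorted law is known in source coding (Zamir & Rose, 2001).

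## 2. Regression Model and Predictor

Let $\mathcal E$ be a separable Hilbert space, $\mathbf i_0\in\mathbb Z^N$ the target site, and $\mathcal O$ a non-random set of $\hat n\ge2$ other sites. We assume
$$Y_{\mathbf i}=r(X_{\mathbf i})+\varepsilon_{\mathbf i},\qquad r\in\mathcal L=\{r:\ |r|\le1,\ |r(x)-r(y)|\le d(x,y)\},$$
where $d(x,y)=\min(\|x-y\|,1)$. The law of $X_{\mathbf i}$ is $\mu_{\mathbf i}$.

The target curve $X_0=X_{\mathbf i_0}$ has a centered Gaussian law $\mu_0$, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$ and orthonormal eigenbasis $(e_j)$. Put $\xi_j(x)=\langle x,e_j\rangle/\sqrt{\lambda_j}$.

A predictor $\widehat Y$ is a function of $X_0$ and $(X_{\mathbf i},Y_{\mathbf i})_{\mathbf i\in\mathcal O}$. It may depend on the laws of the curves. Its minimax error, in excess of the unpredictable noise at $\mathbf i_0$, is
$$\mathcal R=\inf_{\widehat Y}\ \sup_{r\in\mathcal L}\ \mathbb E\big(\widehat Y-r(X_0)\big)^2 .$$

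The two-kernel predictor is
$$\widehat Y^\sharp=\frac{\sum_{\mathbf i\in\mathcal O}Y_{\mathbf i}K_1(\|X_0-X_{\mathbf i}\|/b)K_{2\mathbf i}}{\sum_{\mathbf i\in\mathcal O}K_1(\|X_0-X_{\mathbf i}\|/b)K_{2\mathbf i}},$$
replaced by the mean response $\bar Y$ when the denominator vanishes. As in Ndiaye et al. (2022), $C_{11}1_{[0,1]}\le K_1\le C_{12}1_{[0,1]}$ with $C_{11}>0$. We allow any non-random spatial weights $K_{2\mathbf i}\ge0$.

To define our predictor, let
$$M=\sum_{\mathbf i\in\mathcal O}\mu_{\mathbf i},\qquad \ell(k)=\log(e+k),\qquad \delta(k)=\ell(k)^{-(a+1)/2},$$
where $a$ is the exponent in **H2** below. For real $k\in[1,\hat n]$, set
$$w(k)^2=\min\{\mathbb E\,d(U,V)^2:\ U\sim\mu_0,\ V\sim\nu,\ k\nu\le M\}.$$
The constraint says that thinning the sample can produce, on average, $k$ curves of law $\nu$.

Let $H_\kappa(x)=\prod_jh_{\kappa_j}(\xi_j(x))$ be the Hermite orthonormal basis of $L^2(\mu_0)$. Let $\Lambda_k=\{\kappa:\sum_j\kappa_j/\lambda_j\le c_0\delta(k)^{-2}\}$, with $c_0$ from Lemma 1. Write $[\cdot]_T$ for truncation to $[-T,T]$. With $(U,V)$ attaining $w(k)$, define
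$$\hat c_\kappa=\sum_{\mathbf i\in\mathcal O}Y_{\mathbf i}\,\frac{d\nu}{dM}(X_{\mathbf i})\,\mathbb E\big([H_\kappa(U)]_{k^{1/6}}\mid V=X_{\mathbf i}\big),\qquad \widehat Y_k=\Big[\sum_{\kappa\in\Lambda_k}\hat c_\kappa H_\kappa(X_0)\Big]_1 .$$

## 3. Large Sample Properties and Assumptions

**H1:** The errors are independent $N(0,1)$ variables, independent of the field $X$.

**H2:** $c_1j^{-a}\le\lambda_j\le c_2j^{-a}$ for some $a>1$ and $c_1,c_2>0$.

**H3:** $\sup_{\mathbf i}\sum_{\mathbf j\ne\mathbf i}\alpha(\sigma(X_{\mathbf i}),\sigma(X_{\mathbf j}))\le A<\infty$, the sites ranging over $\mathcal O\cup\{\mathbf i_0\}$.

**Remark 1.** **H3** follows from the polynomial mixing condition of Ndiaye et al. (2022) as soon as its exponent exceeds $N$. "Independent curves" always includes $X_0$. The constants $c,C$ may depend on $\mu_0$, $A$ and $K_1$, but not on the design or on the other laws.

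**Theorem 1.** *Under **H1–H3**, for arbitrary laws $\mu_{\mathbf i}$,*
$$\mathcal R^{1/2}\ge\max\{w(1),\,c\,\delta(\hat n)\},\qquad \sup_{r\in\mathcal L}\big\|\widehat Y_k-r(X_0)\big\|_2\le w(k)+C\delta(k).$$
*The upper bound holds for $\hat n^{3/4}\le k\le\hat n$, and for all $1\le k\le\hat n$ if the curves are independent.*

Without drift $w\equiv0$, so $\mathcal R\asymp(\log\hat n)^{-1-a}$. For general laws the two bounds need not have the same order. For convergence in probability there is an exact criterion. Write $F^t=\{x:\operatorname{dist}(x,F)<t\}$, with distances taken in norm.

**Theorem 2.** *Consider a sequence of designs with independent curves, a fixed $\mu_0$ and arbitrary other laws. Assume **H1–H2** and let $0<t_n\to0$. The following are equivalent.*

*(i) For every $p>0$ there are $D<\infty$ and predictors such that, for large $n$,*
$$\sup_{r\in\mathcal L}\mathbb P\big(|\widehat Y-r(X_0)|>Dt_n\big)\le p.$$

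*(ii) For every $p>0$ there is $D<\infty$ such that, for large $n$,*
$$M(F^{Dt_n})\ge\exp\big(t_n^{-2/(a+1)}/D\big)\quad\text{for every Borel set }F\text{ with }\mu_0(F)\ge p .$$

**Remark 2.** Condition (ii) is the precise sense in which the data must be "locally identically distributed". It asks that neighbourhoods of sets with substantial target probability be well sampled. The ball of radius $Dt_n$ around $X_0$ may contain no observation.

### 3.1. Amplitude Drift

In the simulations of Ndiaye et al. (2022), a deterministic function of the site multiplies a stationary field of curves. We now consider this form of drift.

**H4:** $\mu_{\mathbf i}$ is the law of $\sigma_{\mathbf i}X_0$, with $\sigma_{\mathbf i}\in[1/2,2]$.

Let $\Delta_1\le\dots\le\Delta_{\hat n}$ be the ordered values of $|\sigma_{\mathbf i}-1|$. Almost surely $J^{-1}\sum_{j\le J}\xi_j(X_{\mathbf i})^2\to\sigma_{\mathbf i}^2$. Hence laws with different amplitudes are mutually singular, and only $\mu_0$ needs to be known.

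**Theorem 3.** *Under **H1–H4**, for every design,*
$$\mathcal R\asymp\min_{1\le k\le\hat n}\big\{\ell(k)^{-1-a}+\Delta_k^{2a}\,\ell(k)^{1-a}\big\}.$$

**Remark 3.** Transporting $\mu_{\mathbf i}$ directly to $\mu_0$ would cost $\Delta^2$. The predictor instead selects the rare curves whose first $\ell(k)/\Delta^2$ or so coordinates have the target amplitude. It pays only for the remaining coordinates.

**Theorem 4.** *Assume **H1**, **H4**, independent curves and $\lambda_j\sim\lambda j^{-a}$, with $\lambda>0$ and $a>1$. Along a sequence of designs, suppose that $\Delta=\Delta_1\to0$ and $\Delta^a\log\hat n\to\infty$. Suppose also that $\Delta_{k_n}\sim\Delta$ for some $k_n$ with $\log k_n\sim\log\hat n$. Then*
$$\mathcal R\sim\lambda\,C_a\,\Delta^{2a}(\log\hat n)^{1-a},\qquad C_a=\frac{(a-1)^{a-1}}{a^{2a}}\Big(\frac{\pi}{\sin(\pi/a)}\Big)^a .$$

For Brownian motion in $L^2[0,1]$ this reads $\mathcal R\sim\Delta^4/(16\log\hat n)$.

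### 3.2. Comparison With the Two-Kernel Predictor

**Theorem 5.** *Assume **H1**, **H2**, **H4** and independent curves. For every design, every non-random $b>0$ and all non-random spatial weights,*
$$\sup_{r\in\mathcal L}\mathbb E\big(\widehat Y^\sharp-r(X_0)\big)^2\ge c\,\ell(\hat n)^{1-a}.$$

The next result shows that this loss is not caused by ignorance of the laws. Here $W_2$ is the usual quadratic Wasserstein distance.

**Proposition 1.** *Assume **H1–H2** and independent curves. Let $\mathcal V\subset\mathcal O$ consist of $k\ge1$ sites with $W_2(\mu_{\mathbf i},\mu_0)\le\omega\le1$. There is a predictor, depending only on the data, $\mathcal V$, $a$, $c_1$ and $c_2$, whose risk over $\mathcal L$ is at most $C(\ell(k)^{-1-a}+\omega^2)$.*

## 4. Application to Supervised Classification

Replace **H1** by the following assumption. Given the field $X$, the labels $Y_{\mathbf i}\in\{-1,1\}$ are independent with means $r(X_{\mathbf i})$. Then $\mathcal R/4$ is the minimax risk for the posterior probability $(1+r(X_0))/2$.

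Theorems 1–5 and Proposition 1 remain true. Indeed, Lemma 3 is proved for both models. The remaining arguments use only that the errors are conditionally independent and centered, with conditional variance at most one.

## 5. Two Sampling Designs on a Grid

**Corollary 1.** *Assume **H1–H4**, with all sites in $\{1,\dots,n\}^N$. Put $s_{\mathbf i}=\|\mathbf i-\mathbf i_0\|/n$ and fix $\gamma,\beta>0$. The following hold as $n\to\infty$.*

*(i) If $\mathcal O=\{\mathbf i:s_{\mathbf i}>g_n\}$ with $0\le g_n\le1/4$, and $|\sigma_{\mathbf i}-1|\asymp s_{\mathbf i}^\gamma$, then*
$$\mathcal R\asymp(\log n)^{-1-a}+g_n^{2a\gamma}(\log n)^{1-a}.$$

*(ii) If all sites other than $\mathbf i_0$ are observed, and $|\sigma_{\mathbf i}-1|\asymp\ell(1/s_{\mathbf i})^{-\beta}$, then*
$$\mathcal R\asymp(\log n)^{-1-a}+(\log n)^{1-a-2a\beta}.$$

This follows from Theorem 3. For the lower bounds, use $\Delta_k\ge\Delta_1$ and $\ell(k)\le C\log n$. For the upper bounds, take $k=\lfloor\sqrt n\rfloor$. Then $\Delta_k=O((g_n+n^{-1/2})^\gamma)$ in (i) and $\Delta_k=O((\log n)^{-\beta})$ in (ii).

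Thus an unobserved gap around the target leaves the rate unchanged exactly when $g_n=O((\log n)^{-1/(a\gamma)})$. For independent curves and $g_n=0$, Proposition 1 with the window $s_{\mathbf i}\le n^{-1/2}$ attains the optimal rate. Letting $\beta\downarrow0$ in (ii) shows that continuity of the drift alone allows no improvement of the exponent $1-a$.

## 6. Conclusion

For a Gaussian target with polynomial eigenvalues and independent curves, the attainable prediction rates depend on how closely a thinned sample can reproduce the target law. Under amplitude drift this gives an explicit trade-off between the number of sites used and their mismatch. Two questions remain: the exact mean square order for arbitrary laws, and whether the rate of Theorem 3 can be reached when $\mu_0$ is unknown.

## Appendix A. Proofs of Theorems 1–5 and Proposition 1

### A.1. Some Preliminary Results

We use three published inequalities.

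**(F1)** For bounded variables with mixing coefficient $\alpha$, $|\operatorname{Cov}(Z,Z')|\le4\alpha\|Z\|_\infty\|Z'\|_\infty$ (Ibragimov, 1962).

**(F2)** If the $\zeta_j$ are independent $N(0,1)$ and the $b_j$ are summable and of one sign, then
$$\mathbb P\Big(\sum_j b_j(\zeta_j^2-1)>2|b|_2\sqrt y+2|b|_\infty y\Big)\le e^{-y}$$
(Laurent & Massart, 2000).

**(F3)** Let $\psi_i$ be real functions and $\phi_i$ be $\mathbb R^J$-valued functions on a countable set, with $|\psi_i(v)-\psi_i(v')|\le|\phi_i(v)-\phi_i(v')|$. For independent random signs,
$$\mathbb E\sup_v\sum_i\epsilon_i\psi_i(v)\le\sqrt2\,\mathbb E\sup_v\sum_{i,j}\epsilon_{ij}\phi_{ij}(v)$$
(Maurer, 2016).

**Lemma 1.** *For $c_0=c_0(a,c_2)$ small enough, $|\Lambda_k|\le(e+k)^{1/12}$. Every bounded 1-Lipschitz $r$ satisfies*
$$\sum_\kappa\Big(\sum_j\kappa_j/\lambda_j\Big)\langle r,H_\kappa\rangle^2\le1.$$
*In particular, $r$ is within $C\delta(k)$ of $\operatorname{span}\{H_\kappa:\kappa\in\Lambda_k\}$ in $L^2(\mu_0)$.*

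**Lemma 2.** *Let $s>0$, $0<k<\hat n$ and $d_s(x,y)=\min(\|x-y\|/s,1)$. The minimum of $\mathbb E\,d_s(U,V)^2$ over $U\sim\mu_0$, $V\sim\nu$, $k\nu\le M$ is attained. It is at most $\sup_g\{\mu_0(g^2)-M(g^2)/k\}$, where $g:\mathcal E\to[0,1]$ ranges over the $1/s$-Lipschitz functions.*

**Lemma 3.** *Let $S$ be a uniform sign and $|\phi_{\mathbf i}|\le1$. Given $S$, observe independent responses with means $S\phi_{\mathbf i}$, either Gaussian with unit variance or $\pm1$-valued. Put $v=1-\sum\phi_{\mathbf i}^2$. Every estimator of $S$ has mean square error at least $v$, and every test of $S$ errs with probability at least $v/4$.*

**Lemma 4.** *Assume **H1–H3**. There is $c_3>0$ such that, if $k\ge1$, $0<t\le\delta(k)$ and $M(F^t)\le k$, every predictor satisfies*
$$\sup_{r\in\mathcal L}\mathbb P\big(|\widehat Y-r(X_0)|\ge c_3t\big)\ge\frac1{16}\Big(\mu_0(F)-\frac3{8\ell(k)}\Big).$$
*In particular, $\mathcal R\ge ct^2$ if $\mu_0(F)\ge1/2$.*

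For $u\ge1$, put
$$q_j=\frac{u\lambda_j}{1+u\lambda_j},\qquad S_1=\sum_jq_j^2,\qquad S_2=\sum_jq_j(1-q_j),\qquad S_0=S_1+S_2 .$$
Note that $u\lambda_j(1-q_j)=q_j$. Comparison with integrals gives $S_0\asymp S_1\asymp S_2\asymp u^{1/a}$.

If $\lambda_j\sim\lambda j^{-a}$ and $u\to\infty$, Riemann sums give $S_1\sim(1-1/a)I(\lambda u)^{1/a}$ and $S_2\sim a^{-1}I(\lambda u)^{1/a}$. Here $I=\int_0^\infty(1+x^a)^{-1}dx=\pi/(a\sin(\pi/a))$. Hence
$$\Delta^2S_2/u\sim\lambda C_a\,\Delta^{2a}\,(\Delta^2S_1)^{1-a}.\tag{1}$$

Below, $\mu^\sigma$ is the law of $\sigma X_0$, with $\sigma\in[1/2,2]$.

**Lemma 5.** *If $|\sigma-1|\le\Delta\le1$ and $u,y\ge1$, there is a pair $U\sim\mu_0$, $V\sim\nu$ with*
$$\|d(U,V)\|_2\le\Delta\sqrt{S_2/u}+e^{-y/2},\qquad\nu\le2e^K\mu^\sigma,$$
*where $K=(1+C\Delta)\Delta^2S_1+6\Delta\sqrt{S_1y}+6\Delta y$.*

**Lemma 6.** *Let $u,y\ge1$ and $\Delta,\eta\in(0,1]$. There is a set $F$ with $\mu_0(F^c)\le C/(\eta^2\Delta^2u^{1/a})$ and the following property. If $|\sigma-1|\ge\Delta$, then with probability at least $1-2e^{-y}$ the ratio $z=\operatorname{dist}(\sigma X_0,F)/(\Delta\sqrt{S_2/u})$ satisfies*
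$$2\sqrt{1+\eta}\,z+\Delta z^2\ge\frac{(2-\Delta)\Delta S_0-2(1+\Delta)^2(\sqrt{S_1y}+y)}{\Delta S_2}-\eta .\tag{2}$$

**Lemma 7.** *There is a compact set $G$ with $\mu_0(G)\ge3/4$ such that $r_G=\min(\operatorname{dist}(\cdot,G),1)$ satisfies*
$$\mathbb E\big[r_G(\sigma X_0)\mid\|\sigma X_0-x\|\le b\big]\ge c\min(b,1)$$
*for all $x\in G$, $\sigma\in[1/2,2]$ and $b>0$.*

### A.2. Proofs

#### A.2.1. Proof of Theorem 1

*Lower bounds.* Lemma 4 with $F=\mathcal E$ and $k=\hat n$ gives $\mathcal R\ge c\delta(\hat n)^2$.

Let $g:\mathcal E\to[0,1]$ be 1-Lipschitz, so that $\pm g\in\mathcal L$. Take $r=Sg$ and apply Lemma 3 conditionally on the field $X$:
$$\mathcal R\ge\mathbb E\Big[g(X_0)^2\Big(1-\sum_{\mathbf i}g(X_{\mathbf i})^2\Big)\Big]\ge\mu_0(g^2)-M(g^2).$$
Lemma 2 with $s=k=1$ yields $\mathcal R\ge w(1)^2$.

*Upper bound.* Put $\tilde r(x)=\mathbb E[r(V)\mid U=x]$, so that $\|\tilde r-r\|_{L^2(\mu_0)}\le w(k)$. Its Hermite coefficients are $c_\kappa=\mathbb E[H_\kappa(U)r(V)]$. Projection is a contraction, so by Lemma 1 the polynomial $P=\sum_{\Lambda_k}c_\kappa H_\kappa$ satisfies
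$$\|P-r\|_{L^2(\mu_0)}\le w(k)+C\delta(k).$$

With $T=k^{1/6}$, we have $\mathbb E\hat c_\kappa=\mathbb E([H_\kappa(U)]_T\,r(V))$, which is within $1/T$ of $c_\kappa$. Since $d\nu/dM\le1/k$, (F1) gives $\operatorname{Var}\hat c_\kappa\le C\hat nT^2/k^2$. For independent curves,
$$\operatorname{Var}\hat c_\kappa\le2T^2\int(d\nu/dM)^2\,dM\le2T^2/k.$$
In both stated ranges of $k$, therefore, $\mathbb E(\hat c_\kappa-c_\kappa)^2\le Ck^{-1/3}$.

Let $Z=\sum_{\Lambda_k}(\hat c_\kappa-c_\kappa)H_\kappa(X_0)$. By Cauchy–Schwarz, $\mathbb E|Z|\le C|\Lambda_k|k^{-1/6}\le Ck^{-1/12}$. Finally,
$$|\widehat Y_k-r(X_0)|\le|P(X_0)-r(X_0)|+\min(2,|Z|),$$
and $\mathbb E\min(2,|Z|)^2\le2\mathbb E|Z|\le C\delta(k)^2$. □

#### A.2.2. Proof of Theorem 2

*(ii) implies (i).* Fix $p\le1/10$ and take $D$ from (ii). Put $k=p\exp(t_n^{-2/(a+1)}/D)$ and $s=Dt_n/\sqrt p$. Taking $F=\mathcal E$ in (ii) shows that $k<\hat n$.

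Let $g$ be as in Lemma 2 and let $F=\{g\ge2\sqrt p\}$. If $\mu_0(F)<p$, then $\mu_0(g^2)\le5p$. Otherwise, since $g\ge\sqrt p$ on $F^{Dt_n}$, condition (ii) gives $M(g^2)/k\ge1$. Lemma 2 thus provides a pair with $k\nu\le M$ and $\mathbb P(\|U-V\|\ge s)\le5p$.

Condition this pair on $\|U-V\|<s$. Its marginals $\mu',\nu'$ then satisfy $\mu'\le2\mu_0$ and $(k/2)\nu'\le M$. Also, $\mu'$ is within $5p$ of $\mu_0$ in total variation.

Construct $\widehat Y_{k/2}$ from the conditioned pair, using an $L^2(\mu')$-orthonormal basis of the same polynomial space. The approximation error of Lemma 1 grows by at most a factor $\sqrt2$. So, when the target is drawn from $\mu'$, the previous proof bounds the root mean square error by $s+C\delta(k/2)=O(t_n)$.

The target is independent of the sample. Markov's inequality and the total variation bound therefore give (i), with $6p$ in place of $p$.

*(i) implies (ii).* Suppose (ii) fails for some $p$, and fix any $D\ge1$. For infinitely many $n$ there is $F$ with $\mu_0(F)\ge p$ and $M(F^{Dt_n})\le k:=\exp(t_n^{-2/(a+1)}/D)$.

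Since $\delta(k)\sim D^{(a+1)/2}t_n$, Lemma 4 applies with $t=Dt_n/2$ for large such $n$. For some $r$, the error is then at least $c_3Dt_n/2$ with probability at least $p/17$. As $D$ is arbitrary, (i) fails. □

#### A.2.3. Proof of Theorem 3

*Upper bound.* Bounded values of $k$ are covered by $\mathcal R\le1$. For large $k$, keep the $k$ sites of smallest mismatch and put $\Delta=\Delta_k$. If $\Delta=0$, apply Theorem 1 to them.

Otherwise, apply Lemma 5 at each of these sites, with $y=\eta\ell(k)$ and $u=(y/\Delta^2)^a$. Then $K\le Cy$, so $2e^K\le k^{1/4}$ for a small constant $\eta$. Averaging the $k$ couplings shows that, for this subsample,
$$w(k^{3/4})^2\le C\Delta^{2a}\ell(k)^{1-a}+2k^{-\eta}.$$
Theorem 1, applied to the subsample, gives the bound.

*Lower bound.* Apply Lemma 6 with $\eta=1/4$ and $u=(Dy/\Delta^2)^a$. For a large constant $D$, we have $\mu_0(F^c)\le1/(4y)$ and $8(\sqrt{S_1y}+y)\le\Delta S_0/4$. The right side of (2) is then at least $1/2$, so $z\ge1/6$. Hence, whenever $|\sigma-1|\ge\Delta$,
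$$\mathbb P\big(\operatorname{dist}(\sigma X_0,F)<c\,\Delta^ay^{(1-a)/2}\big)\le2e^{-y}.\tag{3}$$

Let $Q$ be the minimum in the theorem. Let $k^*$ be the largest integer $k\le\hat n$ with $\delta(k)^2\ge Q/3$. It exists because $1+\ell(1)^2<3$. For $k>k^*$ we have $\Delta_k^{2a}\ell(k)^{1-a}\ge2Q/3$.

Group the ranks $k>k^*$ according to $2^l\le\ell(k)<2^{l+1}$, $l\ge0$. Group $l$ has at most $e^{2^{l+1}}$ members. If it is nonempty, its smallest mismatch $\Delta$ satisfies $\Delta^{2a}2^{l(1-a)}\ge2Q/3$. Let $F_l$ be the set in (3) for this $\Delta$ and $y=2^{l+2}$.

Put $F=\bigcap_lF_l$, with $F=\mathcal E$ if there is no group. Then $\mu_0(F)\ge1/2$. For $t=c\sqrt Q$ with $c$ small,
$$M(F^t)\le k^*+\sum_{l\ge0}2e^{-2^{l+1}}\le k^*+1,\qquad t\le\delta(k^*+1).$$
Lemma 4 gives $\mathcal R\ge cQ$. □

#### A.2.4. Proof of Theorem 4

Put $L=\log\hat n$ and $Q=\lambda C_a\Delta^{2a}L^{1-a}$, and fix $\eta\in(0,1/4)$. By assumption, $L^{-1-a}=o(Q)$.

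*Upper bound.* Choose $u$ with $\Delta^2S_1=(1-2\eta)L$, and take $y=\sqrt L$. At the $k_n$ best sites, Lemma 5 holds with $K=(1-2\eta+o(1))L$. The average of the resulting laws $\nu$ is at most $2e^KM/k_n$, which is eventually at most $\hat n^{-\eta}M$. By (1),
$$w(\hat n^\eta)^2\le(1+o(1))(1-2\eta)^{1-a}Q.$$
Also $\delta(\hat n^\eta)^2=o(Q)$.

*Lower bound.* Take $y=(1+\eta)L$ and choose $u$ with $\Delta^2S_1=y$. In Lemma 6, $\mu_0(F)\to1$. Since $S_0-S_1=S_2$ and $\Delta\to0$, the right side of (2) tends to $2-\eta$. So (2) eventually forces $z\ge1-\eta$.

With $t=(1-\eta)\Delta\sqrt{S_2/u}$, which tends to zero, we get $M(F^t)\le2\hat n^{-\eta}$. Therefore, by (1),
$$w(1)^2\ge t^2\big(\mu_0(F)-M(F^t)\big)=(1+o(1))(1-\eta)^2(1+\eta)^{1-a}Q .$$
Apply Theorem 1 to both bounds and let $\eta\to0$. □

#### A.2.5. Proof of Theorem 5

Let $\Omega$ be the event that the denominator of $\widehat Y^\sharp$ is positive.

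Suppose first that $\mathbb P(\Omega)\le1/2$, and take $r(x)=\frac12\tanh\langle x,e_1\rangle$. The variable $r(X_0)$ has a continuous law and is independent of $\bar Y$. So $\mathbb P(|\bar Y-r(X_0)|\le c)\le1/4$ for some $c>0$, and the risk is at least $c^2/4$.

Suppose now that $\mathbb P(\Omega)>1/2$. The difference $X_{\mathbf i}-X_0$ has the law of $(1+\sigma_{\mathbf i}^2)^{1/2}X_0$. Hence
$$\tfrac12\le\hat n\,\mathbb P(\|X_0\|\le b)\le\hat n\,e^{ub^2/2}\prod_j(1+u\lambda_j)^{-1/2}\le\hat n\,e^{(ub^2-S_0)/2}.$$
Taking $u=(C\ell(\hat n))^a$ with $C$ large gives $b^2\ge c\,\ell(\hat n)^{1-a}$.

Take $r=r_G$. The event $\Omega\cap\{X_0\in G\}$ has probability at least $1/4$, and $r(X_0)=0$ on it. Condition on $X_0$ and on the set $\mathcal S$ of sites with $\|X_{\mathbf i}-X_0\|\le b$. For $\mathbf i\in\mathcal S$, the curve $X_{\mathbf i}$ follows $\mu_{\mathbf i}$ conditioned on this ball. Its weight in $\widehat Y^\sharp$ is at least $(C_{11}/C_{12})K_{2\mathbf i}/\sum_{\mathbf j\in\mathcal S}K_{2\mathbf j}$.

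As $r_G\ge0$, Lemma 7 shows that the conditional mean of $\widehat Y^\sharp$ is at least $c\min(b,1)$. Jensen's inequality concludes. □

#### A.2.6. Proof of Proposition 1

Let $J=\lceil\delta(k)^{-2/a}\rceil$ and $\gamma_J=N(0,\operatorname{diag}(c_2j^{-a})_{j\le J})$. Lemma 1 also applies to $\gamma_J$. So the 1-Lipschitz functions $\mathbb R^J\to[-1,1]$ lie within $C\delta(k)$, in $L^2(\gamma_J)$, of the unit ball of a space of dimension at most $(e+k)^{1/12}$. By the volume bound, they contain a $3C\delta(k)$-net $\mathcal N$ with $\log|\mathcal N|\le Ck^{1/6}$.

Let $\mathcal F$ consist of the functions $\phi\circ B$. Here $\phi\in\mathcal N$, and $B$ runs through a countable dense set of linear maps $\mathcal E\to\mathbb R^J$ of norm at most $\sqrt{c_2/c_1}$. Predict by $\hat f(X_0)$, where $\hat f$ minimizes $k^{-1}\sum_{\mathcal V}(Y_{\mathbf i}-f(X_{\mathbf i}))^2$ over $\mathcal F$ up to $1/k$.

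By Lemma 1, $r_J=\mathbb E_{\mu_0}[r\mid\xi_1,\dots,\xi_J]$ is within $\sqrt{\lambda_{J+1}}$ of $r$. It is a 1-Lipschitz function of $(\sqrt{c_2j^{-a}}\,\xi_j)_{j\le J}$. Thus $\inf_{\mathcal F}\|f-r\|_{L^2(\mu_0)}\le C\delta(k)$.

Put $\bar\mu=k^{-1}\sum_{\mathcal V}\mu_{\mathbf i}$. Since $f-r$ is $C$-Lipschitz, its norms in $L^2(\bar\mu)$ and $L^2(\mu_0)$ differ by at most $C\omega$.

Put $\psi_{\mathbf i}(f)=(f-r)^2(X_{\mathbf i})-2\varepsilon_{\mathbf i}(f-r)(X_{\mathbf i})$. Symmetrization gives
$$\mathbb E\|\hat f-r\|^2_{L^2(\bar\mu)}\le\inf_{\mathcal F}\|f-r\|^2_{L^2(\bar\mu)}+\frac1k+\frac2k\,\mathbb E\sup_{\mathcal F}\sum_{\mathbf i\in\mathcal V}\epsilon_{\mathbf i}\psi_{\mathbf i}(f).$$
With $L_{\mathbf i}=4(1+|\varepsilon_{\mathbf i}|)$, the function $\psi_{\mathbf i}$ is bounded by $L_{\mathbf i}$ and is $L_{\mathbf i}$-Lipschitz in $BX_{\mathbf i}$.

Given the data and $\phi$, (F3) bounds the mean supremum over $B$ by $CJ(\sum L_{\mathbf i}^2\|X_{\mathbf i}\|^2)^{1/2}$. By the bounded differences inequality, maximizing over $\phi$ adds at most $C(\log|\mathcal N|\sum L_{\mathbf i}^2)^{1/2}$. Since $\mathbb E\|X_{\mathbf i}\|^2\le C$, the last term of the display is at most $C(J+k^{1/12})/\sqrt k\le C\delta(k)^2$. □

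#### A.2.7. Proofs of Lemmas 1, 2 and 3

*Lemma 1.* For $v,t>0$, the number of $\kappa$ with $\sum\kappa_j/\lambda_j\le v$ is at most
$$e^{tv}\prod_j(1-e^{-t/\lambda_j})^{-1}\le\exp(tv+Ct^{-1/a}).$$
Taking $t=v^{-a/(a+1)}$ gives $\exp(Cv^{1/(a+1)})$, which proves the first claim.

The function $r_J$ above is 1-Lipschitz in $(\langle x,e_j\rangle)_{j\le J}$. Since $h_m'=\sqrt m\,h_{m-1}$, the sum in the lemma, restricted to $\kappa$ supported in $\{1,\dots,J\}$, equals $\mathbb E|\nabla r_J|^2\le1$. Let $J\to\infty$. □

*Lemma 2.* The probabilities $\nu\le M/k$ form a nonempty, convex, weakly compact set, so the minimum is attained. Put $\psi^*(x)=\inf_y\{\psi(y)+d_s(x,y)^2\}$, which is concave in $\psi$. By Kantorovich duality and Sion's minimax theorem, the minimum equals
$$\sup_{\psi\in C_b(\mathcal E)}\Big\{\mu_0(\psi^*)-\max_{\nu\le M/k}\nu(\psi)\Big\}.$$
Given $\psi$, choose $t$ with $M(\psi>t)\le k\le M(\psi\ge t)$, and put $\psi_+=(\psi-t)_+$. Take $\nu=M/k$ on $\{\psi>t\}$, with the remaining mass on $\{\psi=t\}$. Then $\nu(\psi)=t+M(\psi_+)/k$. So the expression in braces is at most $\mu_0(\psi_+^*)-M(\psi_+)/k$.

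The function $g=(\psi_+^*)^{1/2}$ is an infimum of $1/s$-Lipschitz functions, and $g^2\le\psi_+$. Since $k<\hat n$, the function $\psi_+$ vanishes somewhere, so $g\le1$. □

*Lemma 3.* Let $p_\pm$ be the two densities. The Bayes mean square error is $\int2p_+p_-/(p_++p_-)$, which by Cauchy–Schwarz is at least $(\int\sqrt{p_+p_-})^2$. The latter equals $\exp(-\sum\phi_{\mathbf i}^2)$ or $\prod(1-\phi_{\mathbf i}^2)$, and both are at least $v$. The Bayes error probability $\frac12\int\min(p_+,p_-)$ is at least one quarter of the Bayes mean square error. □

#### A.2.8. Proof of Lemma 4

*Step 1: separated pieces of small mass.* Let $J=\lceil\ell(k)\rceil$, $z(x)=(\xi_j(x))_{j\le J}$ and $F'=F\cap\{|z|\le2\sqrt J\}$. By Chebyshev's inequality, $\mu_0(F')\ge\mu_0(F)-1/(4J)$.

Take a $\sqrt J/100$-net $(z_m)$ of the ball of radius $2\sqrt J$, with at most $401^J\le e^{6J}$ points. Let the $E_m$ be independent exponential variables with mean $\beta=1/(100\sqrt J)$. Put $f_m(x)=E_m-|z(x)-z_m|$ and
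$$F_m=\{x\in F':\ f_m(x)>\beta+\max_{m'\ne m}f_{m'}(x)\}.$$

For every real $v$, $\mathbb P(E_m>v+\beta)\ge e^{-1}\mathbb P(E_m>v)$. Conditioning on the other shifts and summing over $m$, we see that each $x\in F'$ lies in $\bigcup F_m$ with probability at least $e^{-1}$. Also $\mathbb P(\max E_m>9J\beta)\le e^{-3}$. Since $e^{-1}-e^{-3}>1/4$, we can fix shifts with
$$\max_m E_m\le9J\beta,\qquad \mu_0\Big(\bigcup_m F_m\Big)\ge\mu_0(F')/4.$$

On $F_m$ we have $|z-z_m|\le\sqrt J/100+9J\beta=\sqrt J/10$. Bounding the Gaussian density by its maximum gives $\mu_0(F_m)\le(\sqrt e/10)^J\le1/k$.

For $m\ne m'$, the difference $f_m-f_{m'}$ is 2-Lipschitz in $z$. It exceeds $\beta$ on $F_m$ and is below $-\beta$ on $F_{m'}$. So these two sets are at distance at least $\beta\sqrt{\lambda_J}\ge2c_3\delta(k)$, for a small $c_3$. We also require $c_3^2(1+4A)\le1/32$.

*Step 2: random signs.* Put $\tau=c_3t$ and
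$$r_S=\sum_mS_m\big(\tau-\operatorname{dist}(\cdot,F_m)\big)_+,$$
with independent uniform signs $S_m$. By the separation, the sets $F_m^\tau$ are disjoint and $r_S\in\mathcal L$.

Apply (F1) to $\sum_mS_m1_{F_m}(X_0)$ and $\sum_mS_m1_{F_m^\tau}(X_{\mathbf i})$ for fixed signs, and then average over the signs. This gives
$$\sum_{\mathbf i}\sum_m\mathbb P(X_0\in F_m,\,X_{\mathbf i}\in F_m^\tau)\le\sum_m\mu_0(F_m)M(F_m^\tau)+4A\le1+4A .$$

When $X_0\in F_m$, an error smaller than $\tau$ identifies $S_m$. Condition on the field $X$ and on the other signs, and apply Lemma 3:
$$\mathbb P\big(|\widehat Y-r_S(X_0)|\ge\tau\big)\ge\tfrac14\Big(\tfrac14\mu_0(F')-\tau^2(1+4A)\Big).$$
Since $\tau^2(1+4A)\le1/(32\ell(k))$, the lemma follows. □

#### A.2.9. Proofs of Lemmas 5 and 6

*Lemma 5.* Define $V'$ by $\xi_j(V')=(q_j+(1-q_j)\sigma)\,\xi_j(U)$. Then
$$\mathbb E\|U-V'\|^2\le\Delta^2\sum_j\lambda_j(1-q_j)^2=\Delta^2S_2/u.$$
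Put $t_j=q_j(1-\sigma)/\sigma\in[-1/2,1]$ and $b_j=t_j+t_j^2/2$. The $b_j$ have one sign, and $|b_j|\le3\Delta q_j$.

The log-density of the law of $V'$ with respect to $\mu^\sigma$, evaluated at $V'$, is $\sum_j[b_j\xi_j(U)^2-\log(1+t_j)]$. Its mean is $\sum_j(t_j^2+O(|t_j|^3))\le(1+C\Delta)\Delta^2S_1$. By (F2), it exceeds $K$ with probability at most $e^{-y}$.

On that event, replace $V'$ by an independent draw from its law conditioned on the complementary event. The resulting $V$ has both stated properties. □

*Lemma 6.* Let $\Gamma e_j=(q_j/\lambda_j)e_j$, so that $\|\Gamma\|\le u$. Put
$$T(x)=\langle x,\Gamma x\rangle=\sum_jq_j\xi_j(x)^2,$$
and note that $\|\Gamma x\|^2=u\sum_jq_j(1-q_j)\xi_j(x)^2$. Take
$$F=\{x:\ |T(x)-S_0|\le\eta\Delta S_2,\ \|\Gamma x\|^2\le(1+\eta)uS_2\}.$$
Chebyshev's inequality gives the bound on $\mu_0(F^c)$.

By (F2), $|T(X_0)-S_0|\le2(\sqrt{S_1y}+y)$ with probability at least $1-2e^{-y}$. We have $T(\sigma X_0)=\sigma^2T(X_0)$. Considering $\sigma\ge1+\Delta$ and $\sigma\le1-\Delta$ separately, we find that $|T(\sigma X_0)-S_0|$ is then at least the numerator in (2).

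On the other hand, for $x\in F$ and $h=\|\sigma X_0-x\|$,
$$|T(\sigma X_0)-S_0|\le\eta\Delta S_2+2\sqrt{(1+\eta)uS_2}\,h+uh^2 .$$
Divide by $\Delta S_2$ and take the infimum over $x$. □

#### A.2.10. Proof of Lemma 7

Let
$$G=\Big\{x:\ \Big|\sum_{j\le m}\xi_j(x)^2-m\Big|\le Dm^{3/4}\text{ for all }m\ge1\Big\}.$$
By the law of the iterated logarithm, $\mu_0(G)\ge3/4$ for large $D$. The set $G$ is closed, and $\sum_{j>m}\lambda_j\xi_j^2\le Cm^{1-a}$ on it, so it is compact. Fix $x\in G$ and $\sigma$. All estimates below are uniform in both.

*Step 1: replacing the ball by a Gaussian weight.* Put $R(x')=\|x'-x\|^2$, and let $P_u$ have density proportional to $e^{-uR/(2\sigma^2)}$ with respect to $\mu^\sigma$. Under $P_u$ the $\xi_j$ are independent $N(q_j\xi_j(x),\sigma^2(1-q_j))$.

Put $J=u^{1/a}$. Summation by parts gives $\sum q_j\xi_j(x)^2\le CJ$. Hence
$$\mathbb E_u(uR)=\sum_j\big[q_j(1-q_j)\xi_j(x)^2+\sigma^2q_j\big]\asymp J,\qquad\operatorname{Var}_u(uR)\le CJ .$$

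For bounded $u$, $P_u(R\le b^2)\to0$ as $b\to0$, because $\xi_1$ has a bounded density. For fixed $b$, this probability tends to one as $u\to\infty$. So for $b\le b_0$ there is $u$ with $P_u(R\le b^2)=1/2$, and $J$ is as large as we wish if $b_0$ is small.

By Chebyshev's inequality, $b^2\asymp J^{1-a}$ and $P_u(ub^2-C\sqrt J\le uR\le ub^2)\ge1/4$. Undoing the weight gives, for every event $B$,
$$\mu^\sigma(B\mid R\le b^2)\le4e^{C\sqrt J}P_u(B).\tag{4}$$

*Step 2: a band of coordinates with the wrong energy.* Choose $m\asymp J$ so that the following holds for $m<j\le2m$:

- if $\sigma^2\le3/2$, then $3/4\le q_j\le1-c$;
- if $\sigma^2>3/2$, then $q_j\le1/4$.

Put $Z=(\sum_{m<j\le2m}\xi_j^2)^{1/2}$. Summation by parts gives
$$\mathbb E_uZ^2-m=\sum_{m<j\le2m}(1-q_j)(\sigma^2-1-q_j)+O(m^{3/4}).$$
In both cases this has absolute value at least $cm$ for large $J$.

Under $P_u$, $Z$ is a 2-Lipschitz function of standard Gaussian variables. So $|Z-\sqrt m|\ge c\sqrt m$ outside an event of $P_u$-probability at most $2e^{-cJ}$. On $G$, by contrast, $|Z-\sqrt m|\le Cm^{1/4}$.

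Since $Z$ is $\lambda_{2m}^{-1/2}$-Lipschitz on $\mathcal E$, the distance to $G$ is at least $c\sqrt{m\lambda_{2m}}\ge cb$ outside that event. By (4), for $b\le b_0$,
$$\mu^\sigma(r_G\ge cb\mid R\le b^2)\ge1/2 .$$

For $b>b_0$, the conditional mean of $r_G$ is therefore at least $\frac12cb_0\,\mu^\sigma(R\le b_0^2)$. This is bounded below, because $G$ is compact and $\mu_0$ has full support. □
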